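# Balanced Higher-Order Co-Clustering in Near-Linear Time via Circuits of Near-Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hatano, Fukunaga, Maehara, and Kawarabayashi model co-clustering of an order-$m$ tensor as finding the most balanced $k$-way cut of a hypergraph within a budget of at most $\alpha$ times the minimum cut weight. We ask whether this can be done with an exponent of the input size that is independent of $\alpha$, $k$, and $m$. We show that near-linear time suffices if the budget and the balance may both be missed by a factor $1+\epsilon$, and that dropping either relaxation makes the problem W[1]-hard. The algorithm rests on a structural theorem: one circuit of near-linear size generates every cut within the budget, and no cut exceeding it by more than a factor $1+\epsilon$. We also obtain a near-linear-time approximation scheme for minimum bisection, with exact balance, whenever the optimum is within a constant factor of the minimum cut.

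## 1 Introduction

Co-clustering groups the indices of all modes of a tensor at once, so that most of its mass falls into a few blocks. Hatano et al. (2017) regard the $n$ indices of a nonnegative order-$m$ tensor as vertices, and its $p$ non-zero entries as weighted hyperedges. For a partition $\mathcal U=\{U_1,\dots,U_k\}$ into nonempty sets, let $f_{\rm cut}(\mathcal U)$ be the weight of the hyperedges meeting more than one part. Because minimum cuts tend to be lopsided, they pose the problem

$$\text{minimize } f_{\rm equal}(\mathcal U)=\sum_{i=1}^k|U_i|^2\quad\text{subject to } f_{\rm cut}(\mathcal U)\le\theta. \tag{1}$$

They assume $\theta\le\alpha W^*$, where $W^*$ is the minimum weight of a $k$-way cut.

Their algorithm repeats random contraction and keeps the best cut it sees. For $\alpha$ near 1, their Theorems 1 and 2 state that about $n^{m(k-1)}/g(\alpha)$ trials suffice, for an explicit function $g$. Thus $\alpha$ would affect only a constant factor. The proof, however, charges the loss $g(\alpha)$ once, although it occurs at every contraction. For example, take $k=m=2$ and a cycle of unit edges in which two edges have weight $\alpha\in(1,3/2)$. The cut formed by these two survives with probability
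$$\prod_{j=4}^n\frac{j-2}{j-2+2\alpha}=\Theta(n^{-2\alpha}),$$
whereas their Theorem 1 gives $\Omega(n^{-2})$.

The form of their bound nevertheless raises a natural question. *Can the most balanced near-minimum cut be found with $\alpha$, and even $k$ and $m$, kept out of the exponent of $n$?* There can be $n^{\Omega(\alpha k)}$ feasible cuts, so such an algorithm cannot inspect them one by one.

We answer this question. Put
$$b=\lceil 50\alpha km\rceil,\qquad \Lambda=\frac{b\log_2 n}{\epsilon},\qquad T=p\Lambda^{O(1)}+n\Lambda^{O(b)}.$$
For fixed parameters, $T$ is near-linear. Our contributions are as follows.

1. In time $T$ we build a circuit that generates every $k$-partition of weight at most $\theta$, and none of weight above $(1+\epsilon)\theta$ (Theorem 1).
2. In time $T$ we solve (1) within a factor $1+\epsilon$ in both budget and objective. With $n^{k-1}$ in place of $n$, there is no loss in the objective (Theorem 2).
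3. We obtain near-linear-time approximation schemes for minimum bisection, when its weight is at most $\alpha$ times the minimum cut, and for minimum $k$-way cut in hypergraphs of bounded rank (Corollary 1). The bisection scheme remains polynomial up to $\alpha=O(\log n/\log\log n)$.
4. Without the slack $\epsilon$, circuits need $n^{\Omega(\alpha)}$ gates, unconditionally (Theorem 3). Both relaxations, and a superpolynomial dependence on $m$, are also computationally necessary under standard assumptions (Theorem 4 and the remark before it).

For every $\delta\in(0,1)$ we have $\Lambda^{O(b)}\le (b/(\epsilon\delta))^{O(b)}n^\delta$, so these are fixed-parameter running times. The constants are large, and our results are theoretical.

Section 2 reviews earlier work, and Section 3 collects notation and tools. Section 4 constructs the circuit, Section 5 applies it, and Section 6 proves the lower bounds.

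## 2 Related work

To our knowledge, the previous way to solve (1) was enumeration. For fixed $k$ and $\alpha$, a graph has $O(n^{\alpha k})$ $k$-way cuts of weight at most $\alpha W^*$ (Gupta et al. 2022), and the sharp exponent is $\lfloor\alpha k\rfloor$ (Cong and Xu 2026). Hypergraph bounds are due to Kogan and Krauthgamer (2015) and Bao, Wang, and Zhao (2025). The latter also approximate the minimum $k$-way cut of a rank-$m$ hypergraph within $m(1+\epsilon)$, by extending a near-linear-time graph algorithm.

Compact descriptions of two-way cuts in graphs include the cactus for $\alpha=1$ (Dinits, Karzanov, and Lomonosov 1976), polygons for $\alpha<6/5$ (Benczúr 1995), and four circular orders for $\alpha<5/4$ (Sun 2026). For larger $\alpha$, each light cut crosses few edges of some tree in a packing (Karger 2000; Thorup 2008). Very heavy cuts may do so too, so a packing alone does not let us optimize a second objective.

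Minimum bisection has an $O(\log n)$-approximation (Räcke 2008), and is fixed-parameter tractable in the number $s$ of cut edges (Cygan et al. 2014). Sampling reduces $s$ to $O(\alpha\epsilon^{-2}\log n)$, but even a $2^{O(s)}$ algorithm would then leave $\alpha$ in the exponent of $n$. Small vertex samples are known to control approximate balance (Kleinberg, Sandler, and Slivkins 2004; Feige and Mahdian 2006), and our Algorithm 2 uses this idea.

The closest work is the parameterized approximation scheme for graph $k$-way cut of Lokshtanov, Saurabh, and Surianarayanan (2020). Chandrasekaran and Wang (2020) give such a scheme for the min-max objective, and Li and Vaughn (2026) achieve near-linear time for the usual objective. From this line we take the plan of combining sampling, tree packing, and an unbreakable decomposition. Lemmas 1 and 2 use standard arguments, and Lemma 3 is a hypergraph counterpart of the decomposition of Li and Vaughn. Those algorithms find one cheap cut in a graph, with no control over part sizes. Our new step, in Lemmas 4 and 5, is an exact factorization of the whole family of relevant hypergraph cuts. It uses a variant of random separation (Cai, Chan, and Chan 2006).

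## 3 Preliminary

Let $G=(V,E)$ have $n\ge k\ge2$ vertices and $p$ distinct hyperedges, each of size between 2 and $m$, with weights $w\ge0$. We are given $\theta>0$, $\epsilon\in(0,1]$, and $\alpha\ge1$ with $\theta\le\alpha W^*$. Arithmetic on weights and biased coin flips take unit time. "With high probability" means with probability $1-n^{-d}$ for any desired constant $d$.

We cap all weights at $3\theta$. This preserves the hypothesis and the family of cuts of weight at most $2\theta$. We assume $b\le n$, since otherwise exhaustive search takes time $\Lambda^{O(b)}$.

A *coloring* of $X\subseteq V$ is a map $c:X\to[k]$. It *cuts* the hyperedges that are not monochromatic. Surjective colorings of $V$ are $k$-partitions with numbered parts.

Given a linear order on $V$, a coloring of $X$ is *simple* if its color changes at most $b$ times along $X$. Restrictions of simple colorings are simple. A nonempty $X$ has at most $(k|X|)^{b+1}$ simple colorings.

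**Circuits.** A *circuit* has variables $x_{v,a}$ for $v\in V$ and $a\in[k]$, and binary sum and product gates. Each gate has a *scope*. The scope of $x_{v,a}$ is $\{v\}$, and that of any other gate is the union of the scopes of its inputs. We require the inputs of a sum to have equal scopes, and those of a product to have disjoint scopes. This is the arithmetic form of the decomposable circuits of Darwiche (2001).

A gate with scope $X$ computes a polynomial
$$\sum_{c:X\to[k]}\nu(c)\,x^c,\qquad x^c=\prod_{v\in X}x_{v,c(v)},$$
with nonnegative integer coefficients. It *generates* $c$ if $\nu(c)>0$. Here $\nu(c)$ counts the *derivations* of $c$, obtained by following one input of each sum and both inputs of each product. Zero polynomials are represented by omitting the gate. The *volume* of a circuit is the sum of the sizes of all scopes, so it bounds the number of gates.

**Tools.** To *round* $r\ge0$ is to replace it by $\lfloor r\rfloor$ or $\lceil r\rceil$ at random, with mean $r$. Roundings are independent, and integer weights are read as multiplicities. We use three published results.

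**Fact 1** (Karger 1999). If a weighted graph on at most $n$ vertices has minimum cut at least $C\log n$, for a large constant $C$, then with high probability rounding its weights changes every cut by a factor in $[1/2,3/2]$.

**Fact 2** (Nash-Williams 1961). A $2\tau$-edge-connected multigraph has $\tau$ edge-disjoint spanning trees.

**Fact 3** (Räcke, Shah, and Täubig 2014; Peng 2016). Let $\Gamma$ be a connected multigraph on $V$ with $N$ edges. In time $N\log^{O(1)}N$ one can compute, with high probability, a rooted tree of height $O(\log N)$ with leaf set $V$ and the following property. Identify each node with its set $A$ of leaves, and give the edge above it weight $|\delta_\Gamma(A)|$, the number of edges of $\Gamma$ leaving $A$. Then every $S\subseteq V$ can be separated from $V\setminus S$ by tree edges of total weight at most $\beta|\delta_\Gamma(S)|$, where $\beta=\log^{O(1)}N$.

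Parallel edges in Fact 3 are handled by subdividing all edges and afterwards deleting the new leaves.

## 4 A circuit for near-minimum $k$-way cuts

### Algorithm

We first reduce the task to generating simple colorings that cut few hyperedges of a sampled hypergraph. We then solve that task exactly.

> **Algorithm 1** Construction of the circuit
>
> **Input:** $G,w,k,\theta,\alpha,\epsilon$
>
> 1. Compute $M$ linear orders on $V$ (Lemma 1).
> 2. Sample a hypergraph $H$ (Lemma 2).
> 3. For each $i\in[M]$, using the $i$-th order:
>    - compute a tree of clusters (Lemma 3) and random labels (Lemma 4);
>    - build the circuit of Lemma 5, and restrict it to surjective colorings to obtain $C_i$.
> 4. Output $C_1+\dots+C_M$.

### Orders and sampling

**Lemma 1.** *In time $(n+p)\Lambda^{O(1)}$ we can compute $M=(b\log n)^{O(1)}$ orders such that, with high probability, every coloring $c$ with $f_{\rm cut}(c)\le\theta$ is simple in at least one of them.*

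*Proof.* Form a graph $G'$ by replacing each hyperedge $e$ with a path through its vertices, whose edges have weight $w(e)$. The weight of a partition in $G'$ is between $f_{\rm cut}$ and $(m-1)f_{\rm cut}$.

Let $\mu=\theta/(\alpha k)$. For the analysis only, start with the single piece $V$, and split a piece whenever its induced subgraph has a cut of weight below $\mu$. Making $k-1$ splits would give a $k$-partition of weight below $k\mu\le W^*$. So the process stops with at most $k-1$ pieces. Each is a singleton or has minimum cut at least $\mu$, and the edges between pieces weigh at most $k\mu$ in total.

Let $\tau=\lceil C\log n\rceil$. Multiply the weights of $G'$ by $4\tau/\mu$ and round them, obtaining a multigraph $G''$ with $N$ edges. Apply Fact 1 inside each piece, and the Chernoff bound to the edges between pieces. With high probability every non-singleton piece is $2\tau$-edge-connected, and every coloring with $f_{\rm cut}\le\theta$ cuts at most
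$$6\tau\alpha k(m-1)+8\tau k\le8\tau\alpha km$$
edges of $G''$. Here we use that the number of cut edges in a piece is half the sum of the boundaries of its color classes. By Fact 2, $G''$ contains $\tau$ edge-disjoint forests with $n-k+1$ edges each.

Give every edge length 1. Repeat $M=\tau\lceil\log_2N\rceil$ times: find a shortest forest with $n-k+1$ edges by Kruskal's algorithm, and double the lengths of its edges. Each round multiplies the total length by at most $1+1/\tau$. The final total is thus at most $Ne^{M/\tau}\le(2e)^{M/\tau}$, so no edge is used more than $3M/\tau$ times. Hence each coloring with $f_{\rm cut}\le\theta$ cuts at most $24\alpha km$ edges of some chosen forest.

Complete each forest to a tree by adding $k-2$ vertex pairs, and take its preorder. Each tree edge lies on at most two of the tree paths between consecutive vertices. The number of color changes is therefore at most $48\alpha km+2k\le b$. ∎

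Let $\rho=\lceil Cb\epsilon^{-2}\log n\rceil$ and $s=\lfloor(1+\epsilon/2)\rho\rfloor$. Obtain the multi-hypergraph $H$ by rounding the weights $\rho w(e)/\theta$.

**Lemma 2.** *With high probability, the following holds for every coloring $c$ that is simple in one of the orders. If $f_{\rm cut}(c)\le\theta$, then $c$ cuts at most $s$ hyperedges of $H$. If $f_{\rm cut}(c)>(1+\epsilon)\theta$, then it cuts more than $s$.*

*Proof.* Since $1+\epsilon/2\le(1-\epsilon/4)(1+\epsilon)$, the Chernoff bounds give failure probability at most $\exp(-\epsilon^2\rho/32)$ for a fixed $c$. There are at most $M(kn)^{b+1}=n^{O(b)}$ such colorings. ∎

### Clusters

Fix one order. Let $H^+$ be $H$ together with $n-1$ edges, called *links*, joining consecutive vertices. A coloring of $V$ is *good* if it cuts at most $s$ hyperedges of $H$ and at most $b$ links.

For $A\subseteq V$, let $\partial A$ be the multiset of hyperedges of $H^+$ meeting both $A$ and $V\setminus A$. Let $B(A)$ be the set of vertices of $A$ that lie in a member of $\partial A$.

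A *tree of clusters* has root $V$ and singleton leaves, and the children $A_1,\dots,A_r$ of a cluster $A$ partition $A$. The *ports* of $A$ are the vertices of $P_A=\bigcup_iB(A_i)$. Let $E_A$ consist of the hyperedges of $H^+$ contained in $A$ but in no child of $A$. Both $B(A)$ and every member of $E_A$ are subsets of $P_A$.

**Lemma 3.** *In time $(n+p)\Lambda^{O(1)}$ we can compute an integer $D=\Lambda^{O(1)}$ and a tree of clusters of height $\Lambda^{O(1)}$, with some leaves declared heavy. With high probability the following hold for $q=mD$.*

*(a) Every cluster $A$ other than a heavy leaf has $|\partial A|\le D$, and hence $|B(A)|\le q$.*

*(b) For every non-leaf cluster $A$ and good coloring $c$, some color is taken by all heavy children of $A$ and by all but at most $q$ ports of $A$.*

*Proof.* Form $\Gamma$ by replacing the hyperedges of $H^+$ with paths. The links make $\Gamma$ connected, and $|\partial A|\le|\delta_\Gamma(A)|$ for all $A$. Let $\mathcal T$ be the tree of Fact 3, and put $D=\lceil2\beta(ms+b)\rceil$. Call a node $A$ heavy if $|\delta_\Gamma(A)|>D$. Remove the heavy internal nodes, attaching each remaining node to its nearest remaining ancestor. This gives (a).

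A good coloring cuts at most $ms+b$ edges of $\Gamma$. Apply Fact 3 to each color class, and let $F$ be the union of the separating sets. Its weight is at most $D$, so it contains no edge directly above a heavy node. The leaves in any component of $\mathcal T-F$ have a common color. Let $a$ be this color for the component containing the node $A$, chosen arbitrarily if that component has no leaf.

The nodes of $\mathcal T$ strictly between $A$ and a child $A_i$ are heavy. Thus the heavy children lie in the component of $A$ and have color $a$. If a port $v\in B(A_i)$ has another color, then $F$ contains the edge above some node $A'$ with $v\in A'\subseteq A_i$. A hyperedge through $v$ that leaves $A_i$ also leaves $A'$, so $v\in B(A')$. Summing $|B(A')|\le m|\delta_\Gamma(A')|$ over $F$ bounds the number of such ports by $mD$. ∎

### Factorization

A cluster can have very many ports, so we cannot list their colorings. We will divide these colorings into a few disjoint families, each of which factors into small independent choices.

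Call a port of $A$ an *anchor* if it forms a heavy child of $A$, and *ordinary* otherwise. Call $A$ *large* if $|P_A|>2q$.

For large $A$, list the ordinary ports in order and divide them into *blocks* of $q$ consecutive ports; the last block may be shorter. Two blocks are *adjacent* if both meet the same child of $A$ or the same member of $E_A$. By Lemma 3(a), an ordinary port shares its child with at most $q$ ports, and shares members of $E_A$ with at most $mD=q$ ports. So the graph of blocks has maximum degree at most $\Delta=2q^2$.

Give each block an independent uniform *label* in $[R]$, where $R=4b\Delta^2$. For $L\subseteq[R]$, consider the subgraph induced by the blocks with labels in $L$. The union of the blocks in one of its components is an *$L$-group*.

**Lemma 4.** *With high probability, for all large clusters and all $L$ with $|L|\le2b$, every $L$-group has $\Lambda^{O(1)}$ ports.*

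*Proof.* A connected set of $h$ blocks is traced by a walk around a spanning tree, so there are at most $n\Delta^{2h}$ such sets. For fixed $L$, all labels of such a set lie in $L$ with probability at most $(2\Delta^2)^{-h}$. Thus some $L$-group of a given cluster has at least $h$ blocks with probability at most $n(R+1)^{2b}2^{-h}$. A suitable $h=\Lambda^{O(1)}$ permits a union bound over all clusters and orders. ∎

We now define the *admissible* colorings $\pi$ of $P_A$. If $A$ is not large, they are the simple colorings that are constant on the anchors. If $A$ is large, $\pi$ is admissible when some color $a$ satisfies three conditions:

1. All anchors, and all but at most $q$ ports, have color $a$.
2. The set $L$ of labels of blocks containing a port not colored $a$ has size at most $2b$.
3. The coloring $\pi$ is simple on every $L$-group.

Since $|P_A|>2q$, the color $a$ is a strict majority. Hence $\pi$ determines the pair $(a,L)$, which we call its *type*.

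The restriction of a good coloring is always admissible. For clusters that are not large, and for conditions 1 and 3, this follows from Lemma 3(b) and simplicity. For condition 2, the ports not colored $a$ form at most $b$ maximal runs in the list of ordinary ports. Each run has length at most $q$, so it meets at most two blocks.

**Lemma 5.** *Given the conclusions of Lemmas 3 and 4, in time $T$ we can build a circuit of volume $n\Lambda^{O(b)}$ that computes exactly $\sum_{c\text{ good}}x^c$.*

*Proof.* We use auxiliary variables, called *counters*, with relations that leave finitely many monomials in them. An expression is stored as one gate for the coefficient of each counter monomial. If there are $Q$ such monomials, a sum or product of expressions costs $O(Q^2)$ gates. Multiplication by a counter monomial only reindexes, adds, or discards coefficients.

Take counters $y,z$ with $y^{s+1}=z^{b+1}=0$. Let $\omega_e(\pi)=1$ if $\pi$ does not cut $e$. Otherwise let $\omega_e(\pi)$ be $y$ for a hyperedge of $H$, and $z$ for a link.

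*The recurrence.* For each cluster $A$ and coloring $\sigma$ of $B(A)$ we define $Z_A(\sigma)$. At a leaf, $B(\{v\})=\{v\}$ and $Z_{\{v\}}(a)=x_{v,a}$. At other clusters, $Z_A(\sigma)=0$ if $\sigma$ is not simple, and otherwise

$$Z_A(\sigma)=\sum_{\substack{\pi\text{ admissible}\\ \pi|_{B(A)}=\sigma}}\ \prod_iZ_{A_i}\big(\pi|_{B(A_i)}\big)\prod_{e\in E_A}\omega_e(\pi). \tag{2}$$

A coloring of $A$ determines both $\pi$ and its restrictions to the children. By induction, $Z_A(\sigma)$ is therefore the sum of $x^c\prod_{e\subseteq A}\omega_e(c)$ over a set of colorings $c$ of $A$ extending $\sigma$, each occurring once. This set includes every restriction of a good coloring that extends $\sigma$.

At the root, $B(V)=\emptyset$, and the terms of colorings that are not good vanish. Adding the coefficients of all monomials in $y,z$ gives the required polynomial.

*Evaluating the recurrence.* By Lemma 3(a), there are $\Lambda^{O(b)}$ simple colorings $\sigma$. If $A$ is not large, (2) has $\Lambda^{O(b)}$ terms, and we build it directly.

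Suppose $A$ is large. Fix $\sigma$ and one of the at most $k(R+1)^{2b}$ types $(a,L)$. Assign color $a$ to all ports outside the $L$-groups, and skip this type if that contradicts $\sigma$.

The blocks on which any one factor of (2) depends are pairwise adjacent. Hence **each factor involves at most one $L$-group**. Introduce counters $t$ and $u_\ell$ for $\ell\in L$, with $t^{q+1}=0$ and $u_\ell^2=u_\ell$. For each $L$-group $K$, compute
$$Y_K=\sum_{\pi_K}\big(\text{product of the factors involving }K\big)\prod_{v\in K:\ \pi_K(v)\ne a}t\,u_{\ell(v)}.$$
Here $\pi_K$ ranges over the simple colorings of $K$ consistent with $\sigma$, and $\ell(v)$ is the label of the block of $v$. By Lemma 4 there are $\Lambda^{O(b)}$ terms.

Multiply all $Y_K$ and the factors involving no group. Keep the terms containing every $u_\ell$ with $\ell\in L$, and then erase $t$ and the $u_\ell$. The counter $t$ enforces condition 1, and the $u_\ell$ ensure that the set of labels used is exactly $L$. The result is precisely the part of (2) of type $(a,L)$. Summing over the types gives (2).

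*Size and time.* All terms of $Y_K$ have the same scope, namely the union of the children meeting $K$. These scopes are disjoint for different groups, so the circuit obeys the scope rules.

Members of $E_A$ consisting only of anchors contribute 1 and are dropped. Every other member lies in $\partial A_i$ for a child that is not heavy, so at most $D|A|$ remain. There are $\Lambda^{O(b)}$ counter monomials. Forming products by balanced binary trees, we spend volume and time $|A|\Lambda^{O(b)}$ on $A$. The height bound gives $\sum_A|A|\le n\Lambda^{O(1)}$.

Finally, all sets $E_A$ and $B(A)$ are found in time $(n+p)\Lambda^{O(1)}$, by walking up the tree from the vertices of each hyperedge. ∎

### Success probability of Algorithm 1

**Theorem 1.** *With high probability, Algorithm 1 runs in time $T$ and outputs a circuit of volume $n\Lambda^{O(b)}$ with the following property. It generates every surjective coloring with $f_{\rm cut}\le\theta$, and only surjective colorings with $f_{\rm cut}\le(1+\epsilon)\theta$.*

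*Proof.* In each circuit from Lemma 5, replace $x_{v,a}$ with $x_{v,a}r_a$, for counters satisfying $r_a^2=r_a$. Let $C_i$ be the coefficient of $r_1\cdots r_k$. This increases the volume by a factor $O(4^k)$, and $C_i$ generates each surjective coloring that is good for the $i$-th order exactly once.

By Lemmas 1 and 2, a coloring of weight at most $\theta$ is good for some order, and a coloring of weight above $(1+\epsilon)\theta$ is good for none. Since $M=n^{O(1)}$, all required events hold together with high probability. ∎

The hypothesis on $W^*$ enters only through Lemma 1, whose proof does not depend on the number of colors. For any $k\le j\le n$, we may therefore replace $W^*$ by the minimum weight of a $j$-way cut, taking $b=\lceil50\alpha jm\rceil$. This helps when a few weakly attached indices make $W^*$ small.

## 5 Proposed co-clustering algorithm

### Algorithm

The part sizes of a simple coloring are nearly determined by the colors of a few evenly spaced vertices. We try all possibilities for these colors.

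> **Algorithm 2** Balanced co-clustering
>
> 1. Run Algorithm 1, and put $d=\lceil\epsilon n/(4bk)\rceil$.
> 2. In each order, mark the vertices at positions $1,1+d,1+2d,\dots$, and the last vertex.
> 3. For each $i\in[M]$ and each simple coloring of the marks of the $i$-th order, find one extension generated by $C_i$, if there is one.
> 4. Return a coloring found with the least $f_{\rm equal}$. If there is none, report "infeasible."

**Theorem 2.** *Suppose that (1) is feasible, with optimal value ${\rm OPT}$. With high probability we can find a $k$-partition $\mathcal U$ with $f_{\rm cut}(\mathcal U)\le(1+\epsilon)\theta$ and*

*(a) $f_{\rm equal}(\mathcal U)\le(1+\epsilon){\rm OPT}$, in time $p\Lambda^{O(1)}+n\Lambda^{O(b)}$;*

*(b) $f_{\rm equal}(\mathcal U)\le{\rm OPT}$, in time $p\Lambda^{O(1)}+n^{k-1}\Lambda^{O(b)}$.*

*If (1) is infeasible, the algorithms either report this or return a $k$-partition of weight at most $(1+\epsilon)\theta$.*

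*Proof.* The bound on $f_{\rm cut}$ follows from Theorem 1.

(a) Each order has $O(bk/\epsilon)$ marks, so Step 3 has $\Lambda^{O(b)}$ cases. In each, set the variables that contradict the colors of the marks to false, and the others to true. Evaluate $C_i$ as a Boolean circuit, and trace a derivation if its value is true.

An optimal coloring $c^*$ is generated by some $C_i$. So we find a coloring $c$ that is simple in the same order and agrees with $c^*$ on the marks. The two can differ only between consecutive marks where at least one of them changes color. This affects at most $2b(d-1)$ vertices. Recoloring one vertex changes $f_{\rm equal}$ by at most $2n$. Thus
$$f_{\rm equal}(c)-{\rm OPT}\le4bn(d-1)\le\epsilon n^2/k\le\epsilon\,{\rm OPT}.$$

(b) For each gate, compute the set of vectors $(|c^{-1}(1)|,\dots,|c^{-1}(k-1)|)$ over the colorings it generates. A sum takes a union. A product takes a sumset, which we compute by the fast Fourier transform. A gate whose scope has size $r$ costs $(2r+1)^{k-1}\Lambda^{O(1)}\le3^kn^{k-2}r\Lambda^{O(1)}$. The volume bound gives the stated time. Choose the best vector at the output and trace it back. ∎

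For tensors, we may also require each co-cluster to contain an index from every mode. It suffices to use one counter for each pair of a color and a mode in the proof of Theorem 1. The extra factor $O(4^{km})$ is absorbed in $\Lambda^{O(b)}$.

### Further consequences

A *bisection* is a partition with part sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

**Corollary 1.** *In a weighted hypergraph of rank $m$, the following can be found with high probability.*

*(a) A bisection within $1+\epsilon$ of the minimum weight, in time $T$ with $k=2$, given that this weight is at most $\alpha$ times the (positive) minimum cut.*

*(b) A $k$-way cut within $1+\epsilon$ of the minimum weight, in time $T$ with $\alpha=2$.*

*Proof.* Add the edges of the graph $G'$ from Lemma 1 in decreasing order of weight. Let $w_0$ be the weight of the edge that brings the number of components to $k-1$. Then $w_0\le W^*\le pw_0$. If there is no such edge or $w_0=0$, then $W^*=0$ and (b) is trivial.

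Try $\theta=w_0(1+\epsilon)^i$ for $i=0,1,\dots$, and stop when the circuit generates a bisection in case (a), or any coloring in case (b). The first test is the computation in Theorem 2(b). We stop no later than the first $\theta$ that is at least the optimum. So every $\theta$ tried is at most $1+\epsilon$ times the optimum, and the hypothesis of Theorem 1 holds with ratio $2\alpha$ or 2, respectively. There are $\Lambda^{O(1)}$ trials, and the approximation factor is $(1+\epsilon)^2$. Rescale $\epsilon$. ∎

**Corollary 2.** *Let $\mathcal F\neq\emptyset$ be the family generated in Theorem 1. For any real costs $\gamma(v,a)$, we can minimize $\sum_v\gamma(v,c(v))$ over $\mathcal F$ in time $n\Lambda^{O(b)}$. In the same expected time we can draw a uniformly random member of $\mathcal F$.*

*Proof.* For minimization, evaluate the circuit with $(\min,+)$ in place of $(+,\times)$.

For sampling, delete the gates not leading to the output, and count the derivations at each remaining gate. All counts are at most $M(kn)^{b+1}$. Use them to draw a uniform derivation, and accept its coloring $c$ with probability $1/\nu(c)$. Here $\nu(c)\le M$ is the number of orders in which $c$ is simple, which we compute directly. At most $M$ trials are needed in expectation. ∎

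## 6 Lower bounds

The instances below can all be realized by tensors. Make $m$ copies of each vertex $v$, one per mode, and put $3\theta$ in the entry $(v,\dots,v)$. Represent each hyperedge by an entry listing its vertices, with repetitions if needed. Partitions of weight below $3\theta$ correspond, and all part sizes are multiplied by $m$.

Let $J$ be a simple graph on $[N]$, and let $3\le t<N$. Define $G_J$ by giving the edges of $J$ weight 1 and joining a new *hub* to each $v$ with weight $2N-\deg_J(v)$. The minimum cut of $G_J$ is at least $N$. A $t$-set $S\subseteq[N]$ spanning $e(S)$ edges has cut weight $2Nt-2e(S)$. This equals $\theta_0=2Nt-t(t-1)$ if $S$ is a clique, and is at least $\theta_0+2$ otherwise.

We first show that Theorem 1 needs its slack. The exchange argument is familiar from lower bounds for representing cliques (Berkholz and Vinall-Smeeth 2023).

**Theorem 3.** *Fix an even integer $\alpha\ge6$, and let $k=m=2$. There are instances on which, for $0\le\epsilon\le1/(\alpha n)$, every circuit with the property in Theorem 1 has at least $n^{\alpha/6-o(1)}$ gates. In particular, a factor $(1/\epsilon)^{\Omega(\alpha)}$ is unavoidable.*

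*Proof.* Let $t=\alpha/2$, $N=n-1$, and $h=\lceil3\log_2N\rceil$. Choose $J$ with $\Omega(N^t)$ cliques of size $t$ and no $K_{h,h}$. A uniformly random graph has both properties with probability tending to 1. Use $G_J$ with $\theta=\theta_0$, so that $\theta\le\alpha W^*$ and $\epsilon\theta<1$. The coloring that gives color 2 to exactly a $t$-set $S\subseteq[N]$ is then generated if and only if $S$ is a clique.

Fix a derivation for each clique $S$. Descend it, taking at each product an input whose scope contains at least half of the remaining vertices of $S$. We reach a gate $g$ whose scope $X$ has $i=|S\cap X|\in[t/3,2t/3]$. Assign $S$ to $(g,i)$.

If $S$ and $S'$ are assigned to $(g,i)$, exchanging their derivations below $g$ generates the $t$-set $(S\cap X)\cup(S'\setminus X)$. This set is therefore a clique. So the union of the sets $S\cap X$ is completely joined to the union of the sets $S\setminus X$, and one of these unions has fewer than $h$ vertices. At most $h^tN^{2t/3}$ cliques are assigned to each pair. Hence there are $\Omega(N^{t/3}/h^t)$ gates. ∎

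We turn to arbitrary algorithms. Meeting the budget exactly is W[1]-hard in $k$, regardless of balance, since it decides minimum $k$-way cut in graphs (Downey et al. 2003). This holds with $\alpha=2$, because the classical 2-approximation disposes of larger budgets. The other limits of Theorem 2 are as follows.

**Theorem 4.** *The following tasks are W[1]-hard.*

*(a) Solving (1) exactly, with parameter $\alpha$, for $k=m=2$.*

*(b) Meeting the guarantee of Theorem 2(b), with parameter $\alpha+k+1/\epsilon$, for $m=2$.*

*(c) Meeting the guarantee of Theorem 2(a), with parameter $\alpha+k+1/\epsilon$, for unbounded $m$.*

*Proof.* We reduce from deciding whether $J$ has a $t$-clique. A *blob* is a path with edges of weight $3\theta$, which no relevant partition can split.

(a) In $G_J$, extend the hub to a blob of $N$ vertices. Attach to it a second blob of $2N-2t$ vertices by an edge of weight $N$. Put $\theta=N+\theta_0$ and $\alpha=2t+1$. There are $n=4N-2t$ vertices. A bisection within the budget must separate the blobs and place exactly $t$ vertices of $J$ with the second one. Thus ${\rm OPT}=n^2/2$ if and only if $J$ has a $t$-clique.

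(b) We use the standard device of encoding vertices by a non-averaging set. Let $\phi(x)=x+2tNx^2$ for $x\in[N]$. A sum of at most $t$ values of $\phi$ determines both the sum of the arguments and the sum of their squares.

Form a digraph whose $k=1+t+\binom t2$ nodes are $o$, the elements $i\in[t]$, and the pairs $\{i,j\}\subseteq[t]$. Each arc has a list of allowed values:

| Arc | Allowed values |
|---|---|
| $o\to i$ | $(t-1)\phi(x)$, for $x\in[N]$ |
| $i\to\{i,j\}$ | $\phi(x)$, for $x\in[N]$ |
| $\{i,j\}\to o$ | $\phi(x)+\phi(y)$, for $xy\in E(J)$ |

A clique gives a circulation with allowed values. Conversely, take such a circulation, with $x_i$ chosen on $o\to i$ and $x_{ij}$ on $i\to\{i,j\}$. Conservation at $i$ yields $\sum_{j\ne i}(x_{ij}-x_i)^2=0$. Conservation at $\{i,j\}$ then yields $x_ix_j\in E(J)$. So the $x_i$ form a clique.

Let $r$ be the number of arcs, $Z$ the largest allowed value, and $Q=2Zr+1$. Replace each node $u$ with a blob of $Q-Z\cdot{\rm outdeg}(u)$ vertices. Replace each arc $u\to v$ with a path between the two blobs that has $Z$ inner vertices. The edge that leaves exactly $z$ inner vertices on the side of $v$ has weight 1 if $z$ is allowed, and $3\theta$ otherwise. Put $\theta=\alpha=r$ and $\epsilon=1/(2r)$. Then $W^*\ge1$ and $n=kQ$.

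Cutting each path once gives the part of $u$ size $Q$ plus inflow minus outflow. A circulation therefore gives equal parts at weight $r$. Conversely, take a partition with equal parts and weight at most $r+1/2$. Every blob has more than $Q/2$ vertices, so the blobs lie in different parts. Each path is then cut exactly once, at a unit edge, which gives a circulation. Hence the algorithm returns a partition with $f_{\rm equal}=n^2/k$ exactly when $J$ has a $t$-clique.

(c) We follow the reduction of Chekuri and Li (2020). Assume that $J$ has at least $\binom t2$ edges and no isolated vertex. Take the vertex set $E(J)\cup\{o\}$. For each $v\in[N]$, add a unit hyperedge consisting of $o$ and the edges at $v$. Deleting the hyperedges indexed by $S$ leaves $1+e(S)$ components. With $k=\binom t2+1$, $\theta=\alpha=t$, and $\epsilon=1/(2t)$, the algorithm returns a partition exactly when $J$ has a $t$-clique. ∎

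## 7 Conclusion

Up to a factor $1+\epsilon$ in the budget, all near-minimum $k$-way cuts of a bounded-rank hypergraph are described by one circuit of near-linear size. Without this slack, no such circuit exists in general. The circuit gives a near-linear-time approximation scheme for the co-clustering problem (1). We leave open whether its size can be reduced to $f(\alpha,k,m,\epsilon)\,n$.

## References

Bao, C.; Wang, J.; and Zhao, W. 2025. Minimum and approximate minimum $k$-cuts in hypergraphs. MIT PRIMES report.

Benczúr, A. A. 1995. A representation of cuts within 6/5 times the edge connectivity with applications. In *FOCS*.

Berkholz, C., and Vinall-Smeeth, H. 2023. A dichotomy for succinct representations of homomorphisms. In *ICALP*.

Cai, L.; Chan, S. M.; and Chan, S. O. 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*.

Chandrasekaran, K., and Wang, W. 2020. Fixed parameter approximation scheme for min-max $k$-cut. arXiv:2011.03454.

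Chekuri, C., and Li, S. 2020. On the hardness of approximating the $k$-way hypergraph cut problem. *Theory of Computing* 16.

Cong, Y., and Xu, C. 2026. Sharp bounds on the number of small cuts. arXiv:2609.10255.

Cygan, M.; Lokshtanov, D.; Pilipczuk, M.; Pilipczuk, M.; and Saurabh, S. 2014. Minimum bisection is fixed parameter tractable. In *STOC*.

Darwiche, A. 2001. Decomposable negation normal form. *Journal of the ACM* 48(4).

Dinits, E. A.; Karzanov, A. V.; and Lomonosov, M. V. 1976. On the structure of a family of minimal weighted cuts in a graph. In *Studies in Discrete Optimization*.

Downey, R. G.; Estivill-Castro, V.; Fellows, M.; Prieto, E.; and Rosamond, F. 2003. Cutting up is hard to do. *Electronic Notes in Theoretical Computer Science* 78.

Feige, U., and Mahdian, M. 2006. Finding small balanced separators. In *STOC*.

Gupta, A.; Harris, D. G.; Lee, E.; and Li, J. 2022. Optimal bounds for the $k$-cut problem. *Journal of the ACM* 69(1).

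Hatano, D.; Fukunaga, T.; Maehara, T.; and Kawarabayashi, K. 2017. Scalable algorithm for higher-order co-clustering via random sampling. In *AAAI*.

Karger, D. R. 1999. Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research* 24(2).

Karger, D. R. 2000. Minimum cuts in near-linear time. *Journal of the ACM* 47(1).

Kleinberg, J.; Sandler, M.; and Slivkins, A. 2004. Network failure detection and graph connectivity. In *SODA*.

Kogan, D., and Krauthgamer, R. 2015. Sketching cuts in graphs and hypergraphs. In *ITCS*.

Li, J., and Vaughn, T. 2026. Faster minimum $k$-cut I: Simple and sparse weighted graphs. arXiv:2609.27781.

Lokshtanov, D.; Saurabh, S.; and Surianarayanan, V. 2020. A parameterized approximation scheme for min $k$-cut. In *FOCS*.

Nash-Williams, C. St. J. A. 1961. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society* 36.

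Peng, R. 2016. Approximate undirected maximum flows in $O(m\,{\rm polylog}(n))$ time. In *SODA*.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*.

Räcke, H.; Shah, C.; and Täubig, H. 2014. Computing cut-based hierarchical decompositions in almost linear time. In *SODA*.

Sun, M.-X. 2026. Near-minimum cuts and minimum cuts in weighted graphs: Structure and deterministic linear-time algorithms. arXiv:2612.41440.

Thorup, M. 2008. Minimum $k$-way cuts via deterministic greedy tree packing. In *STOC*.
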